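# On learning a nonlinear system with a hidden state at the minimax rate in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of an unknown nonlinear dynamical system are to be predicted from one trajectory on which the state is never observed. The transition map and the output map are Hölder smooth and have no parametric form. For observable systems which forget their initial state exponentially fast, a recurrent estimate is constructed which attains the minimax rate, without a logarithmic factor, using $O(n\log n)$ operations on $n$ observations. For sufficiently rich inputs, observability is shown to hold after an arbitrarily small random perturbation of the output map.

## 1 Introduction

### 1.1 Scope of this paper

Linear dynamical systems with a hidden state can be learned in polynomial time (see Hazan, Singh and Zhang (2017), Hardt, Ma and Recht (2018), Oymak and Ozay (2019) and Bakshi et al. (2023)). For nonlinear systems, most finite-sample results assume that the state is observed (e.g., Foster, Rakhlin and Sarkar (2020), Sattar and Oymak (2022) and Ziemann, Sandberg and Matni (2022)).

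When the state is hidden, a smooth recursion still permits rates which depend only on the dimension of one step (Meister and Kreiß (2016), Kohler and Krzyżak (2020)). These rates are obtained by minimizing a nonconvex empirical risk globally, for which no polynomial-time method is known. Regression on the last $w$ inputs is easy to compute, but its usual error bound has the form $\rho^{2w}+n^{-2p/(2p+wd)}$. For every choice of $w$ this decays more slowly than any power of $n$.

To our knowledge it has been open whether a nonparametric system with a hidden state can be learned at the minimax rate in polynomial time. We show that nearly linear time suffices under the two classical hypotheses of system identification, stability and observability.

### 1.2 A prediction problem with a hidden state

Let $\mathcal Z=[-2,2]^s$ and $\mathcal Z_0=[-1,1]^s$. We observe inputs $X_t\in[0,1]^d$ and outputs $Y_t\in\mathbb R^r$ of the system
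$$Z_t=H(Z_{t-1},X_t),\qquad Y_t=G(Z_{t-1},X_t)+\epsilon_t\qquad(t\ge1).\tag{1}$$
The maps $H:\mathcal Z\times[0,1]^d\to\mathcal Z$ and $G:\mathcal Z\times[0,1]^d\to\mathbb R^r$ are unknown. The states $Z_0,Z_1,\dots$ are hidden and stay in $\mathcal Z_0$.

Put $\mathcal F_t=\sigma(Z_0,X_1,\dots,X_t,Y_1,\dots,Y_{t-1})$. For a constant $C\ge1$ we assume
$$\mathbf E\{\epsilon_t\mid\mathcal F_t\}=0,\qquad \mathbf E\{|\epsilon_t|^2\mid\mathcal F_t\}\le C^2 .$$
The law of the input may depend on the state. There are a probability measure $\mu$ on $[0,1]^d$ and probability densities $k(z,\cdot)$ with respect to $\mu$ $(z\in\mathcal Z)$ such that $X_t$ has density $k(Z_{t-1},\cdot)$ given $\mathcal F_{t-1}$. Both $\mu$ and $k$ are unknown.

For $k\equiv1$ this is a system driven by independent inputs and observed in noise. If $Y_t$ is a function of $X_{t+1}$, it is an autoregression with infinite memory. A recurrent language model is an example: $X_t$ is a token and $Y_t$ is the indicator vector of the next token.

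For $x=(x_1,\dots,x_j)$, start the recursion at $z_0=z$ and set $z_i=H(z_{i-1},x_i)$. Define
$$H_j(z,x)=z_j,\qquad G_j(z,x)=G(z_{j-1},x_j),\qquad k_j(z,x)=\prod_{i=1}^jk(z_{i-1},x_i).$$
The measure $P_z^j=k_j(z,\cdot)\,\mu^j$ is the law of the next $j$ inputs from state $z$. Let
$$\Delta_j(z,z')^2=\int|G_j(z,x)-G_j(z',x)|^2\,P_z^j(dx).$$
We make three assumptions, with $p>1$, $0<\rho<1$ and $\gamma>0$. The Hölder norm $\|\cdot\|_{C^p}$ is defined in Section 1.6.

**(A1) Smoothness.** $\|G\|_{C^p}\le C$, $\|H\|_{C^p}\le C$, $k\ge1/C$, and $\|k(\cdot,x)\|_{C^p}\le C$ for all $x$.

**(A2) Forgetting.** $\Delta_j(z,z')\le C\rho^j|z-z'|$ for all $j\ge1$ and $z,z'\in\mathcal Z$.

**(A3) Observability.** $\sum_{j\ge1}\Delta_j(z,z')^2\ge\gamma^2|z-z'|^2$ for all $z,z'\in\mathcal Z$.

For a linear system, (A3) says that the observability Gramian is positive definite. We do not require $H$ to be a contraction. We also assume no controllability, so the law of $Z_t$ may be singular.

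A prediction $\hat Y_t$ may use $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$. Its excess risk over a forecaster who knows the system and its state is
$$\mathbf E|Y_t-\hat Y_t|^2-\mathbf E|\epsilon_t|^2=\mathbf E|\hat Y_t-G(Z_{t-1},X_t)|^2 .$$

### 1.3 A recurrent estimate

The memory of our estimate is a finite table of forecasts. An entry predicts the output $j$ steps ahead, given that the next $j$ inputs fall into prescribed cells. Each entry of the new table is computed by ridge regression on the old table and the current input. The responses of these regressions are observed outputs. Thus every optimization problem is quadratic, and nothing is propagated backwards in time.

The difficulty is that the estimate uses its own errors as covariates. Two facts control this feedback.

1. There is a smooth update rule which brings every table closer to the correct one, in a weighted mean square sense (Lemma 4).
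2. The correct tables form an $s$-dimensional set. The cost of regressing on tables outside this set is a small fraction of the squared errors already made (Lemma 2).

### 1.4 Main result

Theorem 1 states that under (A1)–(A3)
$$\frac1n\sum_{t=1}^n\mathbf E|\hat Y_t-G(Z_{t-1},X_t)|^2\le c_1\cdot n^{-\frac{2p}{2p+d+s}},$$
and that all $n$ predictions are computed with $O(n\log n)$ operations. By Theorem 2 no estimate has a better rate, whatever its running time. Theorem 3 shows that (A3) is a generic property of $G$.

### 1.5 Discussion of related results

The closest statistical result is due to Kohler and Krzyżak (2020). They consider a scalar state, independent inputs and a recursion of fixed finite length. By propagating approximation errors through the Lipschitz recursion, they obtain the rate $(\log n)^6n^{-2p/(2p+d+1)}$ for least squares over recurrent networks. They need no observability, and they do not address computation. Meister and Kreiß (2016) obtain nearly optimal rates in nonparametric GARCH models. Further rates are given by Jiao, Wang and Yan (2024) for recurrent networks on a finite window, and by Wieck-Sosa and Shalizi (2026) for models with predictive states. We know of no polynomial-time implementation with these guarantees.

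The closest algorithmic results describe the state by forecasts, an idea of Littman, Sutton and Singh (2001). Langford, Salakhutdinov and Zhang (2009) reduce the learning of nonlinear dynamics to supervised learning and prove consistency. Sun et al. (2016) train a filter on its own predicted states with a no-regret algorithm, and our estimate follows this scheme. Their bound compares the filter with the best rule on the states which the algorithm itself has generated. A rate of convergence requires in addition a bound on the error of that best rule, which Lemma 4 supplies. Bühlmann and McNeil (2002) proposed regression on previously estimated states for GARCH models. Dogariu, Brahmbhatt and Hazan (2025) give an efficient spectral method for nonlinear systems. It allows marginal stability, and its bounds involve a control-theoretic condition number in place of a minimax rate.

We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001), with the interleaving device of Weinberger and Ordentlich (2002) for delayed responses. Multiscale and kernel methods for online regression with given covariates appear in Gaillard and Gerchinovitz (2015) and Zadorozhnyi et al. (2021). Our fast implementation is an elimination on a tree, as in Chou, Willsky and Benveniste (1994). Theorem 2 adapts the classical lower bound of Stone (1982), and Theorem 3 adapts the embedding argument of Sauer, Yorke and Casdagli (1991).

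### 1.6 Notation

We write $|\cdot|$ for the Euclidean norm and $T_C$ for coordinatewise truncation to $[-C,C]$. Put
$$q=\lceil p\rceil-1,\qquad\alpha=\min\{p-1,1\},\qquad D=d+s,\qquad a_n=n^{D/(2p+D)}.$$
For a function $f$ on a box or a ball, $\|f\|_{C^p}$ is the smallest number which bounds all partial derivatives of orders $0,\dots,q$, and also the Hölder constants with exponent $p-q$ of those of order $q$. Since $p>1$, bounds on this norm pass to products, compositions and averages, and to reciprocals of functions bounded away from zero.

A *cube of level $l$* in $\mathbb R^N$ is a set $Q=u_Q+2^{-l}[0,1)^N$ with $u_Q\in2^{-l}\mathbb Z^N$. Its *parent* is the cube of level $l-1$ which contains it. Constants never depend on $n$, $G$, $H$ or $k$. An unnumbered constant $c$ may change from line to line.

### 1.7 Outline of the paper

Section 2 defines the estimate. Section 3 states the theorems, and Section 4 contains the proofs.

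## 2 A recurrent estimate

The parameters of the estimate are $p$, $C$, a horizon $m\in\mathbb N$ and a level $l_0\in\mathbb N$.

Let $\mathcal A$ be the partition of $[0,1]^d$ induced by the cubes of level $l_0$. Let $\mathcal A^j$ be the family of products of $j$ of its cells, and write $[x]$ for the member of $\mathcal A^j$ containing $x=(x_1,\dots,x_j)$. A *table* is a vector
$$\sigma=(\sigma_B)_{B\in\mathcal A^1\cup\dots\cup\mathcal A^m}\in\mathbb R^M,\qquad\sigma_B\in\mathbb R^r .$$
Set $\Sigma=[-C,C]^M$ and $L=l_0+\lceil\log_2n\rceil$.

Consider all cubes $Q\subset\mathbb R^{M+d}$ of levels $l=l_0,\dots,L$ which meet $\Sigma\times[0,1]^d$. For each of them and each multi-index $a$ of order at most $q$, define
$$\phi_{Q,a}(u)=2^{-lp}\,\big(2^l(u-u_Q)\big)^a\,1_Q(u).$$
Let $\phi(u)$ be the vector of these functions. For coefficients $\theta_{Q,a}\in\mathbb R^r$ put $g_\theta=\sum_{Q,a}\theta_{Q,a}\phi_{Q,a}$.

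For $B\in\mathcal A^j$, let $I_{t,B}$ be the indicator of the event $(X_{t+1},\dots,X_{t+j})\in B$. To include the current output, we set $\mathcal A^0=\{\circ\}$ and $I_{t,\circ}=1$.

Start with $\hat S_0=0$. At time $t$ put $u_t=(\hat S_{t-1},X_t)$. For $j=0,\dots,m$ and $B\in\mathcal A^j$ compute
$$\theta_{t,B}=\arg\min_\theta\Big\{|\theta|^2+|g_\theta(u_t)|^2+\sum_{\substack{1\le i<t\\ i\equiv t\ (\mathrm{mod}\ m+1)}}I_{i,B}\,|Y_{i+j}-g_\theta(u_i)|^2\Big\}\tag{2}$$
and
$$\hat S_{t,B}=T_C\,g_{\theta_{t,B}}(u_t).\tag{3}$$
The prediction is $\hat Y_t=\hat S_{t,\circ}$. The entries with $j\ge1$ form the new table $\hat S_t\in\Sigma$.

Every index in (2) satisfies $i+j\le t-1$. Hence $\hat Y_t$ and $\hat S_t$ use only the permitted observations and are $\mathcal F_t$-measurable.

## 3 Main results

**Theorem 1.** *Consider the model of Section 1.2 under (A1)–(A3). There are numbers $m_1$ and $l_1(m)$, which otherwise depend only on $d,r,s,p,C,\rho,\gamma$, with the following property. For $m\ge m_1$, $l_0\ge l_1(m)$ and all $n\ge2$, the estimate (2)–(3) satisfies*
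$$\frac1n\sum_{t=1}^n\mathbf E|\hat Y_t-G(Z_{t-1},X_t)|^2\le c_1\cdot n^{-\frac{2p}{2p+d+s}} .$$
*The predictions $\hat Y_1,\dots,\hat Y_n$ can be computed with at most $c_2\,n\log n$ arithmetic operations and comparisons of real numbers. The constants depend only on the parameters listed above, on $m$ and $l_0$, and, in the case of $c_1$, on the smallest positive value of $\mu(A)$, $A\in\mathcal A$.*

**Theorem 2.** *Let $r=1$, let $\mu$ be uniform, let $k\equiv1$, and let the $\epsilon_t$ be standard normal, independent of each other, of $Z_0$ and of the inputs. Suppose that $\gamma\le1/2$ and that $C$ is sufficiently large. There is $c_3>0$ such that for every $n$ and every prediction method, some system satisfying (A1)–(A3) has*
$$\frac1n\sum_{t=1}^n\mathbf E|\hat Y_t-G(Z_{t-1},X_t)|^2\ge c_3\cdot n^{-\frac{2p}{2p+d+s}} .$$

For the last theorem fix an integer $\nu\ge6s/\alpha$ and polynomials $\chi=(\chi_1,\dots,\chi_\nu)^\top$ which are orthonormal in $L_2(\mu)$. They exist if the support of $\mu$ has at least $\nu$ points. For $A\in\mathbb R^{\nu\times s}$, let $G^A$ be obtained from $G$ by adding $\chi(x)^\top Az$ to its first component.

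**Theorem 3.** *Assume (A1). Let the entries of $A$ be independent and uniform on $[-\tau,\tau]$, where $0<\tau\le1$. Then, for $0<\gamma\le1$,*
$$\mathbf P\{(G^A,H,k)\text{ violates (A3)}\}\le c_4\cdot(\gamma/\tau^2)^{\nu/2},$$
*where $c_4$ does not depend on $\gamma$ or $\tau$.*

**Remark 1.** Suppose that the state itself is stable in mean square, that is,
$$\int|H_j(z,x)-H_j(z',x)|^2P_z^j(dx)\le C^2\rho^{2j}|z-z'|^2 .$$
Then every $G^A$ in Theorem 3 satisfies (A1) and (A2) with a common larger constant. So for every such $H$ and every smooth $G$, Theorem 1 applies to almost every small perturbation of $G$.

**Remark 2.** If $(Z_{t-1},X_t,Y_t)$ is stationary, Theorem 1 also yields a bound for one prediction. Draw $N$ uniformly from $\{1,\dots,n\}$ and run the estimate on the times $n-N+1,\dots,n$. By stationarity, the excess risk of the last prediction equals the average in Theorem 1.

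**Remark 3.** If $\mu$ has finite support, as in a language model, the rate improves to $n^{-2p/(2p+s)}$. Indeed, the count (6) below then holds with $D=s$, and this count is the only source of the value of $D$ in the proof.

**Remark 4.** The constants in Theorem 1 are large, since the size of a table is exponential in $m\,d\,l_0$. The smoothness $p$ is taken as known. We make no claim for systems which violate (A3), or whose state is driven by additional unobserved noise.

## 4 Proofs

### 4.1 An auxiliary result from online regression

The following inequality is due to Vovk (2001) and Azoury and Warmuth (2001). We include the proof because we need the version with unbounded responses.

**Lemma 1.** *Let $u_1,\dots,u_N$ and $y_1,\dots,y_N\in\mathbb R^r$ be arbitrary, and put $\phi_t=\phi(u_t)$. Let $\hat y_t=g_{\theta_t}(u_t)$, where $\theta_t$ minimizes*
$$|\theta|^2+|g_\theta(u_t)|^2+\sum_{i<t}|y_i-g_\theta(u_i)|^2 .$$
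*Set $K_t=I+\sum_{i\le t}\phi_i\phi_i^\top$ and $h_t=\phi_t^\top K_t^{-1}\phi_t$. Then $\sum_th_t\le\log\det K_N$, and for every $\theta$*
$$\sum_t\big(|y_t-\hat y_t|^2-|y_t-g_\theta(u_t)|^2\big)\le|\theta|^2+\sum_t|y_t|^2h_t .$$

**Proof.** The first claim follows from $1-h_t=\det K_{t-1}/\det K_t$ and $h_t\le-\log(1-h_t)$.

For the second claim the coordinates decouple, so let $r=1$. Put $b_t=\sum_{i\le t}y_i\phi_i$ and
$$v_t=b_t^\top K_t^{-1}b_t=\max_\theta\,(2\theta^\top b_t-\theta^\top K_t\theta).$$
We have $\theta_t=K_t^{-1}b_{t-1}$, and therefore
$$b_{t-1}^\top K_t^{-1}b_{t-1}=2\theta_t^\top b_{t-1}-\theta_t^\top K_{t-1}\theta_t-\hat y_t^2\le v_{t-1}-\hat y_t^2 .$$
Expanding $b_t=b_{t-1}+y_t\phi_t$ gives $v_t\le v_{t-1}-\hat y_t^2+2y_t\hat y_t+y_t^2h_t$. By summation,
$$\sum_t(y_t-\hat y_t)^2\le\sum_ty_t^2-v_N+\sum_ty_t^2h_t .$$
Finally, $\sum_ty_t^2-v_N$ is the minimum over $\theta$ of $|\theta|^2+\sum_t(y_t-g_\theta(u_t))^2$. $\square$

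### 4.2 Approximation and complexity near a set of low dimension

We call $f$ *piecewise smooth with bound $b$* if, for each $A\in\mathcal A$, it agrees on $\Sigma\times A$ with a function $f_A$ on $\Sigma\times[0,1]^d$ satisfying $\|f_A\|_{C^p}\le b$. Put $\mathcal U=\Sigma\times\operatorname{supp}\mu$.

**Lemma 2.** *Let $\mathcal M\subset\Sigma$ be the image of $\mathcal Z_0$ under a $b$-Lipschitz map. For $u=(\sigma,x)$ write $\delta(u)=\operatorname{dist}(\sigma,\mathcal M)$. For each $\eta>0$ there is a constant $c_\eta$, depending on $\mathcal M$ only through $b$, such that the following holds.*

*a) For every $\mathbb R^r$-valued $f$ which is piecewise smooth with bound $b$, there is $\theta$ with $|\theta|^2\le c_\eta a_n$ and*
$$|g_\theta(u)-f(u)|\le\eta\,\delta(u)+c_\eta\sqrt{a_n/n}\qquad(u\in\mathcal U).\tag{4}$$

*b) For $N\le n$ and all $u_1,\dots,u_N\in\mathcal U$,*
$$\log\det\Big(I+\sum_i\phi(u_i)\phi(u_i)^\top\Big)\le\eta\sum_i\delta(u_i)^2+c_\eta a_n .\tag{5}$$

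**Proof.** Let $R\ge2^{l_0}\operatorname{diam}\Sigma$. We call a cube of level $l$ *near* if it contains a point $u\in\mathcal U$ with $\delta(u)\le R2^{-l}$, and *far* otherwise. Every cube of level $l_0$ which meets $\mathcal U$ is near. The parent of a near cube is near.

The set $\mathcal M$ can be covered by $c\,2^{ls}$ balls of radius $2^{-l}$. Hence, for some $c_R\ge1$,
$$\#\{\text{near cubes of level }l\}\le c_R\,2^{lD}.\tag{6}$$
Put $J=\max\{l_0,\lceil(\log_2n)/(2p+D)\rceil\}$. Then
$$J\le L,\qquad n\le2^{J(2p+D)},\qquad2^{JD}\le c\,a_n,\qquad4^{-Jp}\le a_n/n .$$
In the rest of this proof, $c$ does not depend on $R$.

a) A near cube $Q$ of level $l\in\{l_0,\dots,J\}$ meets $\Sigma\times A$ for exactly one cell $A$. Let $f_Q$ be the Taylor polynomial of degree $q$ of $f_A$ at a point of $Q\cap\mathcal U$. Let $Q'$ be the parent of $Q$, with the convention $f_{Q'}=0$ if $l=l_0$.

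By Taylor's theorem, the derivatives of order $i\le q$ of $f_Q-f_{Q'}$ at the chosen point are at most $c\,2^{-l(p-i)}$. Thus $1_Q(f_Q-f_{Q'})$ is a combination of the $\phi_{Q,a}$ with coefficients bounded by $c$. Let $g_\theta$ be the sum of these functions over all near cubes of levels $l_0,\dots,J$. By (6), $|\theta|^2\le c\,c_Ra_n$.

For $u\in\mathcal U$, let $Q$ be the smallest of these cubes containing $u$, and let $l$ be its level. The sum telescopes to $g_\theta(u)=f_Q(u)$, so $|g_\theta(u)-f(u)|\le c\,2^{-lp}$. If $l=J$, this is at most $c\sqrt{a_n/n}$. If $l<J$, the cube of level $l+1$ containing $u$ is far, and hence $2^{-lp}\le2^{-l}\le2\delta(u)/R$. For large $R$ we obtain (4).

b) Let $N_Q$ be the number of indices $i$ with $u_i\in Q$. By Hadamard's inequality, the left-hand side of (5) is at most a constant times
$$\sum_{l=l_0}^L\ \sum_{Q\text{ of level }l}\log(1+4^{-lp}N_Q).$$
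We split this sum into three parts.

By (6) and concavity, the near cubes of levels $l\le J$ contribute at most
$$\sum_{l=l_0}^Jc_R2^{lD}\log\big(1+2^{(J-l)(2p+D)}\big)\le c\,c_R2^{JD}\le c\,c_Ra_n .$$
For the other cubes we use $\log(1+y)\le y$. The levels $l>J$ contribute at most $n\sum_{l>J}4^{-lp}\le a_n$. The far cubes contribute at most
$$\sum_i\ \sum_{l:\,2^{-l}<\delta(u_i)/R}4^{-l}\le\frac4{3R^2}\sum_i\delta(u_i)^2 .$$
For large $R$ we obtain (5). $\square$

### 4.3 A contracting update rule for tables

The next lemma recovers a state smoothly from an inaccurate table. It is important that the factor in (7) does not depend on the dimension $N$ or on $b$.

**Lemma 3.** *Let $\Phi:\mathcal Z\to\mathbb R^N$ satisfy $\|\Phi\|_{C^p}\le b$ and $|\Phi(z)-\Phi(z')|\ge\gamma_0|z-z'|$ for some $\gamma_0>0$. There is a map $\zeta:[-C,C]^N\to\mathcal Z$ such that*
$$|\zeta(v)-z|\le\frac4{\gamma_0}\,|v-\Phi(z)|\qquad(v\in[-C,C]^N,\ z\in\mathcal Z_0),\tag{7}$$
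*and $\|\zeta\|_{C^p}$ is bounded in terms of $N,s,p,b,C,\gamma_0$.*

**Proof.** Fix $z_0\in\mathcal Z_0$. The Jacobian of $\Phi$ at $z_0$ has a left inverse $F$ of norm at most $1/\gamma_0$. Put $\Theta(z)=F(\Phi(z)-\Phi(z_0))$. Since $p>1$, there is $r_0\in(0,1]$, depending only on the listed parameters, such that the Jacobian of $\Theta$ is within $1/2$ of the identity on the ball $|z-z_0|<r_0$.

On this ball $|\Theta(z)-\Theta(z')|\ge|z-z'|/2$. By the inverse function theorem, $\Theta^{-1}$ is defined on the open ball of radius $r_0/2$ about $0$ and has bounded $C^p$ norm there. For $|v-\Phi(z_0)|<\gamma_0r_0/2$ put
$$\zeta_{z_0}(v)=\Theta^{-1}\big(F(v-\Phi(z_0))\big).$$
This map satisfies the inequality in (7). Indeed, if $|z-z_0|<r_0$, then $|\zeta_{z_0}(v)-z|\le2|F(v-\Phi(z))|$. If $|z-z_0|\ge r_0$, then
$$|\zeta_{z_0}(v)-z|\le2|z-z_0|\qquad\text{and}\qquad|v-\Phi(z)|\ge\gamma_0|z-z_0|/2 .$$

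Now cover $[-C,C]^N$ by finitely many open balls of radius $r_1=\gamma_0r_0/10$. For a ball with center $v_0$, let $\Phi(z_0)$ be a point of $\Phi(\mathcal Z_0)$ closest to $v_0$. If $|v_0-\Phi(z_0)|\le4r_1$, we use $\zeta_{z_0}$ on this ball. Otherwise we use the constant $z_0$. The constant also satisfies (7) on the ball, because
$$\gamma_0|z_0-z|\le2|v_0-\Phi(z)|\le\tfrac83|v-\Phi(z)| .$$
For fixed $v$, the values in $\mathcal Z$ permitted by (7) form a convex set. We may therefore glue the local maps by a smooth partition of unity, which can be chosen to depend only on $N$, $C$ and $r_1$. $\square$

The correct table for the state $z$ is $\Psi(z)\in\Sigma$, where
$$\Psi_B(z)=\frac1{P_z^j(B)}\int_BG_j(z,x)\,P_z^j(dx)\qquad(B\in\mathcal A^j),$$
and $\Psi_B=0$ if $\mu^j(B)=0$. We measure tables by the seminorm
$$\|\sigma\|_z^2=\sum_{j=1}^m\rho^{-j}\sum_{B\in\mathcal A^j}P_z^j(B)\,|\sigma_B|^2 .$$
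The weights increase with $j$, so an error loses weight as the time it refers to comes closer. For a table-valued function $w$ of one input we put
$$\mathcal N_z(w)^2=\int\|w(x_0)\|_{H(z,x_0)}^2P_z^1(dx_0)=\sum_{j=1}^m\rho^{-j}\int|w(x_0)_{[x]}|^2\,P_z^{j+1}(d(x_0,x)).\tag{8}$$

**Lemma 4.** *Assume (A1)–(A3) and put $\kappa=(1+\sqrt\rho)/2$. There are $m_1$ and $l_1(m)$ as in Theorem 1 such that the following holds for $m\ge m_1$ and $l_0\ge l_1(m)$. We have $\|\Psi\|_{C^p}\le c$. Moreover, there are functions $f$ and $f_\circ$, piecewise smooth with bound $c$, such that for all $\sigma\in\Sigma$, $z\in\mathcal Z_0$ and $x\in[0,1]^d$*
$$\mathcal N_z\big(f(\sigma,\cdot)-\Psi(H(z,\cdot))\big)\le\kappa\,\|\sigma-\Psi(z)\|_z\tag{9}$$
*and*
$$|f_\circ(\sigma,x)-G(z,x)|\le c\,\|\sigma-\Psi(z)\|_z .\tag{10}$$

**Proof.** *First step: discretization.* Here $c(m)$ denotes constants which do not depend on $l_0$ or $\mu$. Let $j\le m$, let $B\in\mathcal A^j$ have positive measure, and let $\mu_B$ be $\mu^j$ conditioned on $B$. We have $C^{-j}\le k_j\le C^j$. Hence
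$$\pi_B(z,x')=k_j(z,x')\Big/\int k_j(z,\cdot)\,d\mu_B$$
has $C^p$ norm at most $c(m)$ as a function of $z$. Also $\|G_j\|_{C^p}\le c(m)$. Since $\Psi_B=\int G_j\pi_B\,d\mu_B$, this gives the bound on $\Psi$.

For $x\in B$ consider
$$E_j(z,x)=\Psi_B(z)-G_j(z,x)=\int\big(G_j(z,x')-G_j(z,x)\big)\,\pi_B(z,x')\,\mu_B(dx').$$
The difference in the integrand and its first derivatives in $z$ are bounded by $c(m)2^{-\alpha l_0}$. Thus $E_j(\cdot,x)$ is Lipschitz with a constant
$$\lambda=c(m)\,2^{-\alpha l_0}.\tag{11}$$

*Second step: recovering the state.* Choose $m_0$ with $\sum_{j>m_0}C^2\rho^{2j}\le3\gamma^2/4$, and let $m\ge m_0$. Put $\gamma_0=\gamma\,C^{-m_0/2}/4$. By (A2), (A3) and $k_j\le C^j$,
$$\sum_{j\le m_0}\int|G_j(z,x)-G_j(z',x)|^2\mu^j(dx)\ge(2\gamma_0)^2|z-z'|^2 .$$
Let $\Gamma\sigma$ be the vector with entries $\mu^j(B)^{1/2}\sigma_B$ for $B\in\mathcal A^j$, $1\le j\le m_0$. If $l_0$ is so large that $\sqrt{m_0}\,\lambda\le\gamma_0$, then (11) and Minkowski's inequality give
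$$|\Gamma\Psi(z)-\Gamma\Psi(z')|\ge\gamma_0|z-z'| .$$
Furthermore, $k_j\ge C^{-j}$ implies $|\Gamma\sigma|\le C^{m_0/2}\|\sigma\|_z$.

Apply Lemma 3 to $\Phi=\Gamma\Psi$ and put $\xi(\sigma)=\zeta(\Gamma\sigma)$. Then $\|\xi\|_{C^p}\le c$ and
$$|\xi(\sigma)-z|\le c_5\|\sigma-\Psi(z)\|_z,\qquad c_5=16\,C^{m_0}/\gamma .\tag{12}$$
The constant $c_5$ does not depend on $m$ or $l_0$. Inequality (10) follows with $f_\circ(\sigma,x)=G(\xi(\sigma),x)$.

*Third step: shifting the table.* For an input $x_0$ and $B\in\mathcal A^j$, define
$$(\Lambda_{x_0}\sigma)_B=\sigma_{[x_0]\times B}\quad\text{if }j<m,\qquad(\Lambda_{x_0}\sigma)_B=0\quad\text{if }j=m .$$
By (8), for every $\sigma\in\mathbb R^M$,
$$\mathcal N_z(x_0\mapsto\Lambda_{x_0}\sigma)^2=\sum_{j=1}^{m-1}\rho^{-j}\sum_{B\in\mathcal A^{j+1}}P_z^{j+1}(B)|\sigma_B|^2\le\rho\,\|\sigma\|_z^2 .\tag{13}$$

Let $W(z,x_0)=\Psi(H(z,x_0))-\Lambda_{x_0}\Psi(z)$ be the part of the correct update which the shift misses. We have $G_j(H(z,x_0),x)=G_{j+1}(z,(x_0,x))$. Hence, whenever $[(x_0,x)]$ has positive measure,
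$$W(z,x_0)_{[x]}=\begin{cases}E_j(H(z,x_0),x)-E_{j+1}(z,(x_0,x))&\text{if }j<m,\\ E_m(H(z,x_0),x)+G_{m+1}(z,(x_0,x))&\text{if }j=m.\end{cases}$$
We bound the terms $E_j$ by (11) and the term $G_{m+1}$ by (A2). With (8) this gives, for $z,z'\in\mathcal Z$,
$$\mathcal N_z\big(W(z',\cdot)-W(z,\cdot)\big)\le\big(c(m)2^{-\alpha l_0}+C\rho^{m/2}\big)|z-z'| .\tag{14}$$
Choose first $m$ and then $l_0$ so large that the factor in (14) is at most $(1-\sqrt\rho)/(2c_5)$.

*Fourth step: the update rule.* Define
$$f(\sigma,x)=\Lambda_x\sigma+W(\xi(\sigma),x).$$
Since $\Lambda_x$ is constant on each cell, $f$ is piecewise smooth with bound $c$. Moreover,
$$f(\sigma,x)-\Psi(H(z,x))=\Lambda_x(\sigma-\Psi(z))+W(\xi(\sigma),x)-W(z,x).$$
By (12), (13) and (14), the seminorm $\mathcal N_z$ of the right-hand side is at most $\big(\sqrt\rho+(1-\sqrt\rho)/2\big)\|\sigma-\Psi(z)\|_z$. This is (9). $\square$

### 4.4 Proof of Theorem 1

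Fix $m$ and $l_0$ as in Lemma 4. We use Lemma 2 with $\mathcal M=\Psi(\mathcal Z_0)$ and a number $\eta\in(0,1)$ to be chosen later. Only constants written $c_\eta$ depend on $\eta$. Put
$$e_t=\|\hat S_t-\Psi(Z_t)\|_{Z_t},\qquad\mathcal E=\sum_{t=0}^n\mathbf E\,e_t^2 .$$
The $e_t$ are bounded, so $\mathcal E$ is finite.

If $\mu^j(B)=0$, then almost surely $I_{i,B}=0$ for all $i$, and so $\hat S_{t,B}=0=\Psi_B(Z_t)$. For all other $B$, the weight $P_z^j(B)\ge C^{-m}\mu^j(B)$ is bounded away from zero. Consequently, almost surely $u_t\in\mathcal U$ and
$$\delta(u_t)\le|\hat S_{t-1}-\Psi(Z_{t-1})|\le c\,e_{t-1}.\tag{15}$$

*First step: an oracle inequality for one entry.* For $B\in\mathcal A^j$ with $j\ge1$, put $w_{t,B}=P_{Z_t}^j(B)$ and $S_{t,B}=\Psi_B(Z_t)$. Put also $w_{t,\circ}=1$ and $S_{t,\circ}=G(Z_{t-1},X_t)$. We claim that for every $B$ and every nonrandom $\theta$
$$\sum_{t=1}^n\mathbf E\,w_{t,B}|\hat S_{t,B}-S_{t,B}|^2\le\sum_{t=1}^n\mathbf E\,w_{t,B}|g_\theta(u_t)-S_{t,B}|^2+(m+1)|\theta|^2+c\,\eta\,\mathcal E+c_\eta a_n .\tag{16}$$

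Write $\hat y_t=g_{\theta_{t,B}}(u_t)$. Consider the times $t\le n$ with $I_{t,B}=1$ in one residue class modulo $m+1$. Along these times, $\hat y_t$ is the forecaster of Lemma 1 for the responses $Y_{t+j}$. That lemma holds for every sequence, so the dependence of $u_t$ on earlier forecasts does not matter. Summing over the residue classes, we get
$$\sum_{t=1}^nI_{t,B}\big(|Y_{t+j}-\hat y_t|^2-|Y_{t+j}-g_\theta(u_t)|^2\big)\le(m+1)|\theta|^2+\sum_{t=1}^nI_{t,B}|Y_{t+j}|^2h_t .\tag{17}$$
Here $h_t$ is defined for every $t$ from $u_t$ and the covariates selected in (2). Both $h_t$ and $\hat y_t$ are $\mathcal F_t$-measurable. Moreover $\hat y_t$ is square integrable, being a linear combination of earlier outputs with bounded coefficients.

Given $\mathcal F_t$, the next $j$ inputs have law $P_{Z_t}^j$. The indicator $I_{t,B}$ is $\mathcal F_{t+j}$-measurable, and $\mathbf E\{\epsilon_{t+j}\mid\mathcal F_{t+j}\}=0$. Therefore
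$$\mathbf E\{I_{t,B}\mid\mathcal F_t\}=w_{t,B},\qquad\mathbf E\{I_{t,B}Y_{t+j}\mid\mathcal F_t\}=w_{t,B}S_{t,B}.$$
So the $t$-th term on the left of (17) has expectation
$$\mathbf E\,w_{t,B}\big(|\hat y_t-S_{t,B}|^2-|g_\theta(u_t)-S_{t,B}|^2\big).$$
The coordinates of $S_{t,B}$ lie in $[-C,C]$, so truncating $\hat y_t$ can only decrease this expression.

On the right of (17) we condition on $\mathcal F_{t+j}$, which allows us to replace $|Y_{t+j}|^2$ by the upper bound $2C^2$. Lemma 1, (5) and (15), applied in each residue class, give
$$\sum_{t=1}^nI_{t,B}h_t\le c\,\eta\sum_{t=1}^ne_{t-1}^2+c_\eta a_n .$$
This proves (16).

*Second step: the bound $\mathcal E\le c\,a_n$.* Apply Lemma 2 a) to each entry $f_B$ of the rule $f$ from Lemma 4. Call the resulting coefficients $\theta_B$, and let $g=(g_{\theta_B})_B$. Multiply (16) by $\rho^{-j}$ and sum over $j=1,\dots,m$ and $B\in\mathcal A^j$. Since $e_0$ is bounded,
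$$\mathcal E\le\sum_{t=1}^n\mathbf E\|g(u_t)-\Psi(Z_t)\|_{Z_t}^2+c\,\eta\,\mathcal E+c_\eta a_n .$$
Given $\mathcal F_{t-1}$, the table $\hat S_{t-1}$ and the state $Z_{t-1}$ are fixed, and $X_t$ has law $P_{Z_{t-1}}^1$. Thus (9) yields
$$\mathbf E\|f(u_t)-\Psi(Z_t)\|_{Z_t}^2\le\kappa^2\,\mathbf E\,e_{t-1}^2 .$$
By (4), (15) and Minkowski's inequality,
$$\Big(\sum_{t=1}^n\mathbf E\|g(u_t)-\Psi(Z_t)\|_{Z_t}^2\Big)^{1/2}\le(\kappa+c\,\eta)\sqrt{\mathcal E}+c_\eta\sqrt{a_n}.$$
Altogether,
$$\mathcal E\le\big((1+\eta)(\kappa+c\,\eta)^2+c\,\eta\big)\,\mathcal E+c_\eta a_n .$$
Since $\kappa<1$, we can fix $\eta$ so that the factor in front of $\mathcal E$ is less than one. Hence $\mathcal E\le c\,a_n$.

*Third step: the prediction error.* Apply Lemma 2 a) to $f_\circ$, and use (16) with $B=\circ$. By (4), (10) and (15),
$$\sum_{t=1}^n\mathbf E|\hat Y_t-G(Z_{t-1},X_t)|^2\le c\,\mathcal E+c\,a_n\le c_1a_n .$$
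Division by $n$ gives the asserted rate.

*Fourth step: the running time.* There is one problem (2) for each $B$ and each residue class, so their number does not depend on $n$. Fix one of them.

Write $g_\theta=\sum_Q1_QP_Q$ with polynomials $P_Q$ of degree at most $q$. Then $|\theta|^2=\sum_Q|P_Q|_Q^2$ for positive definite quadratic forms $|\cdot|_Q^2$. Let $V_Q(P)$ be the minimum of that part of the objective which belongs to $Q$ and its subcubes, given that the polynomials of the larger cubes containing $Q$ add up to $P$. Then
$$V_Q(P)=\min_{P_Q}\big\{|P_Q|_Q^2+U_Q(P+P_Q)\big\}.\tag{18}$$
At level $L$, $U_Q$ is the sum of the data terms with covariate in $Q$. At the other levels it is the sum of the functions $V$ of the children of $Q$.

All these functions are convex and quadratic in a fixed number of variables. They vanish for cubes without data, which need not be stored. Inserting or deleting one data term changes them only on the $O(\log n)$ cubes containing its covariate. By (18), each such change costs a constant number of operations.

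At time $t$ we insert the term with index $t-m-1$, if there is one, and we temporarily insert $|g_\theta(u_t)|^2$. One pass from level $l_0$ to level $L$ then gives the minimizers in (18) on the cubes containing $u_t$, and hence (3). The cost is $O(\log n)$ per time step. $\square$

### 4.5 Proof of Theorem 2

Let $H(z,x)=(x^{(1)},z^{(1)},\dots,z^{(s-1)})$. Let $Z_0$ be uniform on $[0,1]^s$ and independent of the inputs. Then $V_t=(Z_{t-1},X_t)$ is uniform on $[0,1]^D$, and $V_i$ is independent of $V_t$ for $i<t-s$.

Put $h=1/\lceil n^{1/(2p+D)}\rceil$, and divide $[0,1]^D$ into boxes $Q$ with side $h$ and corners $v_Q$. Let $\psi\ne0$ be infinitely differentiable with support in $(0,1)^D$. For signs $\omega_Q=\pm1$ set
$$g_\omega(v)=\sum_Q\omega_Qh^p\psi\big((v-v_Q)/h\big),\qquad G(z,x)=z^{(s)}+g_\omega(z,x).$$
We scale $\psi$, independently of $h$, so that $|\psi|\le1$, $\|g_\omega\|_{C^p}\le1$, and $g_\omega$ has Lipschitz constant at most $1/(2\sqrt s)$.

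We have $\Delta_j(z,z')\le2|z-z'|$ for $j\le s$ and $\Delta_j=0$ for $j>s$. So (A1) and (A2) hold for large $C$. The linear parts of $G_1,\dots,G_s$ are the $s$ coordinates of $z$. Hence Minkowski's inequality gives (A3) with $\gamma=1/2$.

Choose the signs independently and uniformly, and fix $t\le n$. Let $Q$ be the box containing $V_t$, and let $N_t$ be the number of $i<t$ with $V_i\in Q$. Then
$$\mathbf E\{h^{2p}N_t\mid V_t\}\le h^{2p}(s+nh^D)\le s+1 .$$
Condition on $Z_0$, on all inputs and on all signs except $\omega_Q$. The earlier outputs are then normal with identity covariance. The two possible means have distance at most $2(h^{2p}N_t)^{1/2}$.

The mean squared error of any estimate of $\omega_Q$ is at least the integral of the minimum of the two densities. This integral is at least $2F(-(h^{2p}N_t)^{1/2})$, where $F$ is the standard normal distribution function. By Markov's inequality, $h^{2p}N_t\le2s+2$ with probability at least $1/2$ given $V_t$. Averaged over the signs, we therefore have
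$$\mathbf E|\hat Y_t-G(V_t)|^2\ge F\big(-\sqrt{2s+2}\big)\,h^{2p}\int\psi^2 .$$
Average over $t$, and choose signs for which the risk is at least its mean. $\square$

### 4.6 Proof of Theorem 3

Let $b(z)=\int G^{(1)}(z,x)\chi(x)\mu(dx)\in\mathbb R^\nu$, where $G^{(1)}$ is the first component of $G$. Let $K(z,z')$ be the average of the Jacobian of $b$ over the segment from $z'$ to $z$. For $z\ne z'$ put $v=(z-z')/|z-z'|$. By $k\ge1/C$ and Bessel's inequality, the perturbed system satisfies
$$\sqrt C\,\Delta_1(z,z')\ge|b(z)-b(z')+A(z-z')|=|z-z'|\cdot|K(z,z')v+Av| .$$
So if (A3) fails, then $|K(z,z')v+Av|<\sqrt C\,\gamma$ for some $z,z'\in\mathcal Z$ and some unit vector $v$.

The set of all triples $(z,z',v)$ has a $\gamma^{1/\alpha}$-net with at most $c\,\gamma^{-3s/\alpha}$ points. The map $K$ is bounded and Hölder continuous with exponent $\alpha$, and $A$ is bounded. Hence failure of (A3) implies $|Kv+Av|\le c\,\gamma$ at some point of the net.

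For a fixed unit vector $v$, the coordinates of $Av$ are independent. Each has a density bounded by $\sqrt s/(2\tau)$, because some coordinate of $v$ has modulus at least $s^{-1/2}$. The event at one point of the net thus has probability at most $(c\,\gamma/\tau)^\nu$. The union bound and $3s/\alpha\le\nu/2$ give the assertion. $\square$
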